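\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\allowdisplaybreaks

\title{Distributional fairness in Structural Econometrics:\\ the fair Instrumental Variable estimator is a lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score treats groups equally at every decision threshold only if its whole distribution is the same in all groups. We study this constraint when the score solves an ill-posed equation, such as a nonparametric instrumental regression. This case was left open by Centorrino, Florens and Loubes, and the optimal transport answer known for ordinary regression fails in it. The constraint costs exactly as much structural fit as equality of means, and the nonconvex Tikhonov program has an exact convex formulation. However, unless equalizing the means already equalizes the distributions, the fair estimator does not converge. It behaves as an unbiased lottery whose law is the supremum of the group laws in the convex order, and no estimator with the same fairness and fit is less dispersed. For approximate fairness, we find the exact penalty weight at which the estimator stops converging to the unfair status quo and becomes a lottery. In a periodic instrumental model with white noise, we prove that the lottery is drawn by the sample. The bias vanishes, the variance tends to an explicit positive constant, and two independent samples disagree on a positive fraction of decisions, however large they are.
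\end{abstract}

\section{Introduction}

Statistical scores are used to admit students, grant loans and select workers, and these decisions are often required not to depend on a sensitive attribute. The requirement can be met after estimation, by transforming the score, or during estimation, by constraining or penalizing the loss. For ordinary regression the target is well understood. The best fair score transports the distribution of each group to a Wasserstein barycenter, and it preserves the ranking within groups \cite{LLR,CDHOP}. This description now covers approximate fairness and general losses \cite{CS,FWWZ,GDFGL,WZW}. In all these works the risk is an average of individual losses.

Structural econometrics uses a different loss. Suppose that a university predicts an outcome $Y$ from $X=(Z,S)$. The vector $Z\in\mathbb R^d$ contains endogenous choices of the applicant, and the sensitive attribute $S$ takes finitely many values $s$, with probabilities $\pi_s>0$. Given an instrument $W$, the model $Y=\varphi_\dagger(X)+U$, $E[U|W]=0$, says that the score solves
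\[
K\varphi=r,\qquad K\varphi=E[\varphi(X)|W],\quad r=E[Y|W];
\]
see \cite{DFFR}. Centorrino, Florens and Loubes \cite{CFL} introduced fairness in this setting through a linear restriction $F\varphi=0$. For parity of means,
\[
F\varphi=E[\varphi(X)|S]-E[\varphi(X)].
\]
They defined the fair solution of the equation as the minimizer of $\|K\varphi-r\|$ under the restriction, and studied its constrained and penalized Tikhonov estimators. They left open restrictions on the whole distribution of the score. These are the restrictions that govern decisions: the rule $1\{\varphi(X)>c\}$ has the same acceptance rate in all groups, for every $c$, exactly when the following property holds.

\begin{definition}[Distributional parity]
A score $\varphi\in L^2(X)$ is distributionally fair if $\varphi(X)$ is independent of $S$. Let $Q_{\varphi,s}$ be the quantile function of $\varphi(X)$ given $S=s$, and $\bar Q_\varphi=\sum_s\pi_sQ_{\varphi,s}$. The unfairness of $\varphi$ is
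\[
\cU(\varphi)=\sum_s\pi_s\int_0^1(Q_{\varphi,s}-\bar Q_\varphi)^2 .
\]
\end{definition}

This is the mean squared Wasserstein distance from the group laws to their barycenter, as in \cite{CS}. It is also the squared distance from $\varphi$ to the fair scores \cite{LLR,CDHOP}, just as $\|F\varphi\|^2$ is the squared distance to the mean-fair scores. The estimators of \cite{CFL} therefore have a direct counterpart.

\begin{definition}[Fair Tikhonov estimator]\label{def:est}
Given an estimate $\hat r$ of $r$, and weights $\alpha>0$ and $\rho\in[0,\infty]$, a fair estimator is an exact or approximate minimizer of
\[
\|K\varphi-\hat r\|^2+\alpha\|\varphi\|^2+\rho\,\cU(\varphi).
\]
We use the convention $0\cdot\infty=0$, so that $\rho=\infty$ imposes full fairness.
\end{definition}

We determine the behaviour of this estimator, with three main findings.
\begin{enumerate}
\item Distributional parity has the same price in structural fit as parity of means, and the nonconvex program has an exact convex formulation (Theorems \ref{th:price} and \ref{th:convex}).
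\item The fully fair estimator converges weakly to the mean-fair solution of \cite{CFL}. Its law converges to the smallest law that dominates all the group laws of that solution in the convex order. The difference is made of oscillations with an explicit variance, which no method with the same fairness and fit can reduce. With a finite penalty, the oscillations appear at an explicit value of $\rho/\alpha$ (Theorems \ref{th:limit} and \ref{th:lower}).
\item In a periodic model, the oscillations of the exact minimizer are asymptotically all sampling noise. The estimator becomes fair by overfitting until the group distributions agree (Theorem \ref{th:noise}).
\end{enumerate}

The arbitrariness of fair classifiers has been documented empirically in \cite{Cooper,Krco,Long}, and \cite{Long} also constructs problems with several optimal fair classifiers. In Theorem \ref{th:noise} the optimum is unique, the unconstrained estimator is consistent, and the arbitrariness has an exact nonzero limit.

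Several tools are borrowed. Replacing a randomized rule by an oscillating deterministic one is the purification idea of game theory \cite{AKRRW}, which we combine with Strassen's theorem \cite{Strassen}. Suprema in the convex order are described in \cite{KR}, and the link between convex-order projections and Lipschitz transport maps appears in \cite{GJ}. Common majorants of least variance were studied for two measures in \cite{BB}, in connection with optimal design.

\section{Examples in Econometrics}\label{sec:ex}

\subsection{An IV model with an exogenous sensitive attribute}\label{sec:exo}
We call $S$ \emph{exogenous} if it is a component of $W$. In this case $K^*Kf=f$ for every function $f$ of $S$, and $\|F\varphi_\dagger\|^2=\Var(E[Y|S])$. The vectors $Z$ and $W$ may also share continuous components, in which case $K$ is not compact. Our general results allow this.

\subsection{A periodic IV model}\label{sec:per}
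Let $W=(W_0,S)$ and $Z=W_0+\varepsilon$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Here $W_0$ is uniform and independent of $(S,\varepsilon)$, while $\varepsilon$ may be correlated with $U$. In group $s$, the operator $K$ multiplies the Fourier coefficient of index $j\in\mathbb Z^d$ by a number $\kappa_{s,j}$. We suppose that
\[
|\kappa_{s,j}|\asymp(1+|j|)^{-a},\qquad a>d/2 .
\]
The exponent $a$ is the degree of ill-posedness, and $a>d/2$ means that $K$ is Hilbert--Schmidt.

\subsection{A nonseparable model}\label{sec:ns}
Let $Y=\varphi(X,U)$, with $U$ uniform and independent of $W$, and $\varphi$ increasing in $U$. The structural loss is then
\[
\mathcal L(\varphi)=\int_0^1E\big[(P(Y\le\varphi(X,u)|W)-u)^2\big]\,du .
\]
Distributional fairness in this model was also left open in \cite{CFL}. Proposition \ref{pr:ns} gives its price.

\section{Distributional Fairness for Inverse Problems}

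Let $\cE=L^2(X)$, and let $K$ be a bounded operator from $\cE$ to a Hilbert space. As in \cite{CFL}, the operator and the law of $X$ are taken as known; Remark \ref{rem:est} treats an estimated operator. With $\zeta_n=K^*(\hat r-r)$, the criterion of Definition \ref{def:est} equals, up to a constant,
\begin{equation}\label{eq:crit}
\cC_n(\varphi)=\|K\varphi-r\|^2-2\langle\zeta_n,\varphi\rangle+\alpha\|\varphi\|^2+\rho\,\cU(\varphi).
\end{equation}
This expression makes sense for any $\zeta_n\in\cE$. We use the following conditions.
\begin{itemize}
\item{\bf[A1]} The law of $X$ has no atom. Either $K$ is compact, or $K=E[\,\cdot\,|W]$ and the law of $X$ given $W$ almost surely has no atom.
\item{\bf[A2]} $K$ is injective and $r=K\varphi_\dagger$.
\item{\bf[A3]} $\mathcal R(F)\subset\mathcal R(K^*K)$.
\end{itemize}
Condition [A1] holds as soon as one regressor is continuous given the instruments. It excludes ordinary regression, where $W=X$. Conditions [A2] and [A3] are also assumed in \cite{CFL}, and [A3] is automatic when $S$ is exogenous.

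The operator $F$ is an orthogonal projection of finite rank. Let $\Gamma$ be the restriction of $(K^*K)^{-1}$ to $\mathcal R(F)$. Then $F\Gamma$ is positive definite on $\mathcal R(F)$, and the first order condition shows that $\|K\varphi-r\|^2+\rho\|F\varphi\|^2$ has the unique minimizer
\begin{equation}\label{eq:lin}
\varphi_\rho=\varphi_\dagger-\Gamma(\rho^{-1}\mathrm{Id}+F\Gamma)^{-1}F\varphi_\dagger,\qquad \varphi_0=\varphi_\dagger .
\end{equation}
It depends continuously on $\rho\in[0,\infty]$. The function $\varphi_\infty$ is the mean-fair solution, denoted by $\varphi_{K_F}$ in \cite{CFL}. If $S$ is exogenous, then $\varphi_\rho=\varphi_\dagger-\frac{\rho}{1+\rho}F\varphi_\dagger$.

\subsection{A convex penalty}

Let $\mathbb H$ be the space of families $q=(q_s)$ of elements of $L^2(0,1)$, with $\|q\|^2=\sum_s\pi_s\|q_s\|^2$. Then $Q_\varphi\in\mathbb H$ and $\|Q_\varphi\|=\|\varphi\|$. Write $f^\circ=f-\int_0^1 f$ and $\bar q=\sum_s\pi_sq_s$, and set
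\[
V(q)=\sum_s\pi_s\|q_s^\circ-\bar q^\circ\|^2=\frac12\sum_{s,s'}\pi_s\pi_{s'}\|q_s^\circ-q_{s'}^\circ\|^2 .
\]
Separating means from shapes gives
\begin{equation}\label{eq:split}
\cU(\varphi)=\|F\varphi\|^2+V(Q_\varphi).
\end{equation}

For $f,h\in L^2(0,1)$, write $f\succeq h$ if $I(t)=\int_t^1(f-h)$ is nonnegative and $I(0)=0$. For quantile functions this is the convex order of the corresponding laws. If $f\succeq h$ and $c\in L^2(0,1)$ is nondecreasing, truncation of $c$ and integration by parts give
\begin{equation}\label{eq:ibp}
\langle c,f-h\rangle=\int_{(0,1)}I\,dc\ge0 .
\end{equation}

Let $\Iso$ be the projection of $L^2(0,1)$ onto the cone of nondecreasing functions. It is $1$-Lipschitz, fixes $0$, commutes with the addition of constants, and satisfies $\langle\Iso f,\Iso f-f\rangle=0$. Moreover, $t\mapsto\int_t^1\Iso f$ is the least concave majorant of $t\mapsto\int_t^1f$; see \cite{NS}. In particular $\Iso f\succeq f$.

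Since $X$ has no atom,
\begin{equation}\label{eq:HL}
\int_t^1Q_{g,s}=\sup\big\{E[g(X)1_A(X)|S=s]:\ P(X\in A|S=s)=t\big\}.
\end{equation}
Hence the set
\[
\cM=\{(g,q)\in\cE\times\mathbb H:\ q_s\succeq Q_{g,s}\text{ for all }s\}
\]
is an intersection of closed half-spaces. It is therefore convex and weakly closed. For $\tau\in[0,\infty]$, define
\begin{equation}\label{eq:Omega}
\Omega_\tau(g)=\min\{\|q\|^2+\tau V(q):\ (g,q)\in\cM\}.
\end{equation}
We denote the minimizer by $q^\tau(g)$, and put
\begin{align*}
\Sigma_\tau(g)&=\|q^\tau(g)\|^2-\|g\|^2,\\
L(g)&=\inf\{\lambda\ge1:\ \lambda Q_{g,s}-\bar Q_g\text{ is nondecreasing for all }s\}\in[1,\infty].
\end{align*}
The number $\Sigma_\tau$ will be the variance of the lottery. For nonconstant group laws, $L(g)$ is the largest Lipschitz constant of the monotone maps from these laws to their barycenter. It equals $1$ if and only if the group laws are translates of each other, because nondecreasing functions that average to zero are constant.

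\begin{lemma}\label{lem:Omega}
Let $g\in\cE$, $\tau\in[0,\infty]$ and $\underline\pi=\min_s\pi_s$.
\begin{enumerate}
\item[(i)] The minimizer $q^\tau(g)$ exists, is unique, and has nondecreasing components. The function $\Omega_\tau$ is convex and satisfies $\|g\|^2\le\Omega_\tau(g)\le\|g\|^2/\underline\pi$. It is thus Lipschitz on bounded sets, uniformly in $\tau$.
\item[(ii)] We have $q^\infty_s(g)=E[g(X)|S=s]+b$, where $t\mapsto\int_t^1b$ is the least concave majorant of
\[
I_g(t)=\max_s\int_t^1Q^\circ_{g,s}.
\]
That is, $b$ is the quantile function of the supremum of the centered group laws in the convex order.
\item[(iii)] We have $\Sigma_\tau(g)\ge\|q^\tau(g)-Q_g\|^2$. Moreover, $\Sigma_\tau(g)=0$ if and only if $\tau(L(g)-1)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (ii). The function $I_g$ is absolutely continuous, and $f=-I_g'$ satisfies $|f|\le\max_s|Q^\circ_{g,s}|$. The feasible $q$ with $V(q)=0$ are the families $q_s=E[g|S=s]+h$ with $h\succeq f$. The choice $b=\Iso f$ is feasible. By \eqref{eq:ibp}, $\langle b,h-b\rangle=\langle b,h-f\rangle\ge0$ for every feasible $h$, so $b$ has the least norm. This proves (ii). Since $\|b\|^2\le\sum_s\|Q^\circ_{g,s}\|^2$, it also gives $\Omega_\tau(g)\le\Omega_\infty(g)\le\|g\|^2/\underline\pi$.

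For any $\tau$, problem \eqref{eq:Omega} minimizes a proper, lower semicontinuous, strongly convex function on a closed convex set. Its minimizer exists and is unique. Applying $\Iso$ to each component preserves feasibility and increases neither $\|q\|$ nor $V(q)$, so the minimizer is nondecreasing. Convexity of $\Omega_\tau$ follows from that of $\cM$. For feasible $q$, \eqref{eq:ibp} gives
\[
\|q\|^2-\|g\|^2=\|q-Q_g\|^2+2\langle Q_g,q-Q_g\rangle\ge\|q-Q_g\|^2 .
\]
This completes (i) and proves the inequality in (iii).

It follows that $\Sigma_\tau(g)=0$ exactly when $Q_g$ is the minimizer. For $\tau=\infty$, this means $V(Q_g)=0$, that is, $L(g)=1$. For finite $\tau$, it means that each component $f_s=Q_{g,s}+\tau(Q^\circ_{g,s}-\bar Q^\circ_g)$ of the half gradient satisfies $\langle f_s,h\rangle\ge0$ for all $h\succeq0$. This holds if $f_s$ is nondecreasing, by \eqref{eq:ibp}. Otherwise it fails for $h=\Iso f_s-f_s$, since then $\langle f_s,h\rangle=-\|h\|^2$. Finally, all the $f_s$ are nondecreasing if and only if $\tau(L(g)-1)\le1$.
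\end{proof}

\subsection{Oscillations that the operator does not detect}

The next lemma allows the law of a score to be replaced by any mean-preserving spread, with an arbitrarily small effect on the structural equation.

\begin{lemma}\label{lem:pur}
Assume [A1]. Let $(g,q)\in\cM$, with every $q_s$ nondecreasing. There are $\psi_k\in\cE$ such that $Q_{\psi_k}=q$ for all $k$, $\psi_k\rightharpoonup g$ weakly, and $K\psi_k\to Kg$ in norm.
\end{lemma}

\begin{proof}
Strassen's theorem \cite{Strassen} states that, if $\nu$ dominates $\mu$ in the convex order, some Markov kernel maps $\mu$ to $\nu$ and has mean $y$ at $\mu$-almost every $y$. Apply it in each group, and let $\Phi(x,\cdot)$ be the quantile function of the kernel at $g(x)$. Then $\int_0^1\Phi(x,t)\,dt=g(x)$. For an independent uniform variable $T$, the variable $\Phi(X,T)$ has quantile function $q_s$ in group $s$.

Partition each group into dyadic cubes of side $2^{-k}$. Draw independent uniform variables, one for each cell, and let $T_k(x)$ be the variable attached to the cell of $x$. For a square integrable $H(x,t)$, put
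\[
H_k(x)=H(x,T_k(x)),\qquad \bar H(x)=\int_0^1H(x,t)\,dt,\qquad\sigma^2(x)=\Var H(x,T).
\]
The covariance of $H_k(x)$ and $H_k(x')$ is bounded in absolute value by $\sigma(x)\sigma(x')$. If $x\ne x'$, it vanishes for large $k$. Two independent copies of $X$ are almost surely distinct, so dominated convergence gives
\begin{equation}\label{eq:weak}
E\langle f,H_k-\bar H\rangle^2\to0\qquad(f\in\cE).
\end{equation}
In the second case of [A1], two copies of $X$ that are independent given $W$ are also almost surely distinct. The same argument gives
\begin{equation}\label{eq:strong}
E\|K(H_k-\bar H)\|^2\to0 .
\end{equation}
If $H$ is only integrable, truncation and \eqref{eq:weak} show that $\int H_k\,dP_X\to\int\bar H\,dP_X$ in mean.

Apply these facts to $\Phi$, to $\Phi^2$, and to the indicators $1\{\Phi\le y,\,S=s\}$ with $y$ rational, using a countable dense set of $f$. Choose a subsequence and a realization along which all the convergences hold. Then $\Phi_k\rightharpoonup g$ and, in both cases of [A1], $K\Phi_k\to Kg$. The group laws and the second moment of $\Phi_k$ converge, so $Q_{\Phi_k}\to q$ in $\mathbb H$.

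On an atomless space, every random variable is its quantile function composed with a uniform variable \cite{Ryff}. We can thus write $\Phi_k=Q_{\Phi_k,S}(R_k)$, where $R_k$ is a function of $X$ that is uniform in each group. The score $\psi_k=q_S(R_k)$ satisfies $Q_{\psi_k}=q$ and $\|\psi_k-\Phi_k\|=\|q-Q_{\Phi_k}\|\to0$.
\end{proof}

\section{Distributionally fair IV approximation}

\subsection{Price for fairness}

\begin{theorem}[Price for fairness]\label{th:price}
Under [A1], for every $r$ and every $\rho\in[0,\infty]$,
\[
\inf_{\varphi\in\cE}\big\{\|K\varphi-r\|^2+\rho\,\cU(\varphi)\big\}=\inf_{g\in\cE}\big\{\|Kg-r\|^2+\rho\|Fg\|^2\big\}.
\]
If [A2] also holds and $S$ is exogenous, the price of full distributional parity is $\Var(E[Y|S])$.
\end{theorem}

\begin{proof}
By \eqref{eq:split}, the left side is at least the right side. Conversely, apply Lemma \ref{lem:pur} to $g$ and $q^\infty(g)$. The resulting scores satisfy $\cU(\psi_k)=\|Fg\|^2$ and $K\psi_k\to Kg$. In the exogenous case, $\|K\varphi_\infty-r\|^2=\|F\varphi_\dagger\|^2$.
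\end{proof}

In ordinary regression the price is the whole of $\cU(\varphi_\dagger)$ \cite{LLR,CDHOP}. Here, differences of shape between the groups are removed at no cost. In the nonseparable model, differences of mean cost nothing either.

\begin{proposition}\label{pr:ns}
In the model of Section \ref{sec:ns}, suppose that the law of $X$ given $W$ almost surely has no atom. Then $\mathcal L$ has infimum zero over the functions that are increasing in $u$ and for which the whole curve $\varphi(X,\cdot)$ is independent of $S$.
\end{proposition}

\begin{proof}
Run the proof of Lemma \ref{lem:pur} with $\Phi(x,t)=t$, and also apply \eqref{eq:strong} to $1\{t\le u\}$ for rational $u$. We obtain $R_k$, uniform in each group, with $\|R_k-T_k\|\to0$. Hence $K1\{R_k\le u\}\to u$ for rational $u$, and for all $u$ by monotonicity. The function $\varphi(x,u)=M^2(u-R_k(x))$ is admissible. The events $\{Y\le\varphi(X,u)\}$ and $\{R_k\le u\}$ agree unless $|Y|\ge M$ or $|u-R_k|\le1/M$. Therefore
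\[
\mathcal L(\varphi)\le2\int_0^1\|K1\{R_k\le u\}-u\|^2du+2P(|Y|\ge M)+4/M .
\]
Let $k$ and $M$ tend to infinity.
\end{proof}

\subsection{Convex formulation of the fair program}

Consider the criterion
\begin{equation}\label{eq:relax}
\overline\cC_n(g)=\|Kg-r\|^2-2\langle\zeta_n,g\rangle+\Psi(g),\qquad\Psi(g)=\rho\|Fg\|^2+\alpha\,\Omega_{\rho/\alpha}(g).
\end{equation}
It is the criterion of \cite{CFL} for parity of means, with $\|g\|^2$ replaced by $\Omega_{\rho/\alpha}(g)$. Under [A2] it is strictly convex, lower semicontinuous and coercive. It has a unique minimizer $\hat g$, characterized by
\begin{equation}\label{eq:foc}
2v\in\partial\Psi(\hat g),\qquad v=\zeta_n+K^*K(\varphi_\dagger-\hat g).
\end{equation}

\begin{theorem}[Exact convex formulation]\label{th:convex}
Under [A1] and [A2], $\inf\cC_n=\min\overline\cC_n$. Suppose also that $v(X)$ has a continuous distribution in each group. Then $\hat g$ is the unique minimizer of $\cC_n$, and within each group it is a nondecreasing function of $v$.
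\end{theorem}

\begin{proof}
Let $\tau=\rho/\alpha$ and $q=q^\tau(\hat g)$. Since $(\varphi,Q_\varphi)\in\cM$ for all $\varphi$, \eqref{eq:split} gives $\overline\cC_n\le\cC_n$. Lemma \ref{lem:pur}, applied to $(\hat g,q)$, gives $\cC_n(\psi_k)\to\overline\cC_n(\hat g)$. The two infima are thus equal.

For the second claim, let $R$ be the rank of $v$ within its group, so that $R$ is uniform and $v=Q_{v,S}(R)$. Put $\varphi=q_S(R)$. Then $F\varphi=F\hat g$ and $\Omega_\tau(\varphi)\le\|q\|^2+\tau V(q)=\Omega_\tau(\hat g)$. So $\Psi(\varphi)\le\Psi(\hat g)$, and \eqref{eq:foc} implies $\langle v,\varphi-\hat g\rangle\le0$.

Let $h_s(t)=E[\hat g|R=t,S=s]$. By \eqref{eq:HL}, $q_s\succeq Q_{\hat g,s}\succeq h_s$. By \eqref{eq:ibp},
\[
0\ge\langle v,\varphi-\hat g\rangle=\sum_s\pi_s\int_{(0,1)}\Big(\int_t^1(q_s-h_s)\Big)\,dQ_{v,s}(t).
\]
The integrands are continuous and nonnegative, and each $Q_{v,s}$ is strictly increasing. Hence $h=q$, that is, $E[\hat g|R,S]=\varphi$. Since $\|\hat g\|\le\|q\|=\|\varphi\|$, it follows that $\hat g=\varphi$. Thus $Q_{\hat g}=q$ and $\cC_n(\hat g)=\overline\cC_n(\hat g)$. Every minimizer of $\cC_n$ also minimizes $\overline\cC_n$, which gives uniqueness.
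\end{proof}

\subsection{Limit of the fair estimator}

Let the weights depend on $n$, with
\begin{equation}\label{eq:regime}
\alpha_n\to0,\qquad\rho_n\to\rho\in[0,\infty],\qquad\tau_n=\rho_n/\alpha_n\to\tau\in[0,\infty].
\end{equation}
Every choice of $\rho_n$ satisfies this along a subsequence. Full fairness and any fixed positive weight both give $\tau=\infty$. We measure the noise by
\[
\eta_n^2=\alpha_n^{-1}\langle\zeta_n,(\alpha_n\mathrm{Id}+K^*K)^{-1}\zeta_n\rangle .
\]
Since $\eta_n^2\le\|\hat r-r\|^2/\alpha_n$, the usual condition for consistency of the unconstrained Tikhonov estimator implies $\eta_n\to0$.

\begin{theorem}[Limit of the fair IV estimator]\label{th:limit}
Assume [A1]--[A3] and \eqref{eq:regime}. Let $\cC_n(\hat\varphi_n)\le\inf\cC_n+\alpha_n\epsilon_n$, where $\epsilon_n\to0$ and $\eta_n\to0$ in probability. Then, in probability and for every $f\in\cE$,
\begin{gather}
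\langle\hat\varphi_n,f\rangle\to\langle\varphi_\rho,f\rangle,\qquad K\hat\varphi_n\to K\varphi_\rho,\qquad Q_{\hat\varphi_n}\to q^\tau(\varphi_\rho)\ \text{ in }\mathbb H,\label{eq:lim1}\\
\|\hat\varphi_n-f\|^2\to\|\varphi_\rho-f\|^2+\Sigma_\tau(\varphi_\rho).\label{eq:lim2}
\end{gather}
In particular, $\hat\varphi_n$ is consistent for some element of $\cE$ if and only if $\tau(L(\varphi_\rho)-1)\le1$, and that element is then $\varphi_\rho$.
\end{theorem}

Suppose that $S$ is exogenous and that the group laws of $\varphi_\dagger$ are not translates of each other. Then $L=L(\varphi_\rho)$ exceeds $1$ and does not depend on $\rho$. If $\tau\le1/(L-1)$, the estimator converges to $\varphi_\dagger$ and removes no unfairness. If $\tau>1/(L-1)$, it converges to no function. No choice of weights gives a consistent estimator of a fairer score.

\begin{proof}
By passing to subsequences, we may suppose that $\epsilon_n$ and $\eta_n$ tend to zero almost surely, and fix a realization. Put $g_n=\varphi_{\rho_n}$, $g=\varphi_\rho$, $q=q^\tau(g)$ and $h_n=\hat\varphi_n-g_n$. The first order condition for $g_n$ gives
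\[
\|K\hat\varphi_n-r\|^2+\rho_n\|F\hat\varphi_n\|^2=\|Kg_n-r\|^2+\rho_n\|Fg_n\|^2+\|Kh_n\|^2+\rho_n\|Fh_n\|^2 .
\]
By Theorem \ref{th:convex}, $\cC_n(\hat\varphi_n)\le\overline\cC_n(g_n)+\alpha_n\epsilon_n$. Therefore
\begin{equation}\label{eq:basic}
\Lambda_n^2:=\frac{\|Kh_n\|^2}{\alpha_n}+\|\hat\varphi_n\|^2+\tau_nV(Q_{\hat\varphi_n})\le\Omega_{\tau_n}(g_n)+\frac{2\langle\zeta_n,h_n\rangle}{\alpha_n}+\epsilon_n .
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\frac{\langle\zeta_n,h_n\rangle}{\alpha_n}\le\eta_n\Big(\frac{\|Kh_n\|^2}{\alpha_n}+\|h_n\|^2\Big)^{1/2}\le\eta_n(\Lambda_n+\|g_n\|).
\]
Hence, for a deterministic constant $C$,
\begin{equation}\label{eq:bound}
\|\hat\varphi_n\|\le\Lambda_n\le C(1+\eta_n+\sqrt{\epsilon_n}).
\end{equation}
So $\hat\varphi_n$ is bounded and $Kh_n\to0$. Since $g_n\to g$ and $K$ is injective, $K\hat\varphi_n\to Kg$ and $\hat\varphi_n\rightharpoonup g$.

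By Lemma \ref{lem:Omega}(i), $\Omega_{\tau_n}(g_n)\le\|q\|^2+\tau_nV(q)+o(1)$. The right side tends to $\Omega_\tau(g)$, also when $\tau=\infty$, because $V(q)=0$ in that case. Thus
\begin{equation}\label{eq:limsup}
\limsup_n\big\{\|Q_{\hat\varphi_n}\|^2+\tau_nV(Q_{\hat\varphi_n})\big\}\le\|q\|^2+\tau V(q).
\end{equation}
Take a subsequence along which $Q_{\hat\varphi_n}\rightharpoonup q'$. Then $(g,q')\in\cM$, and weak lower semicontinuity gives
\[
\|q'\|^2\le\liminf\|Q_{\hat\varphi_n}\|^2,\qquad\tau V(q')\le\liminf\tau_nV(Q_{\hat\varphi_n}).
\]
For $\tau=\infty$ we have used that $V(Q_{\hat\varphi_n})\to0$, so that $V(q')=0$. By \eqref{eq:limsup} and uniqueness in \eqref{eq:Omega}, $q'=q$ and $\|Q_{\hat\varphi_n}\|\to\|q\|$. The convergence is therefore strong, which proves \eqref{eq:lim1}. In particular $\|\hat\varphi_n\|^2\to\|g\|^2+\Sigma_\tau(g)$, and expanding the square gives \eqref{eq:lim2}. The last claim follows from Lemma \ref{lem:Omega}(iii).
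\end{proof}

\begin{remark}[The lottery]
Fix a realization and a subsequence along which \eqref{eq:lim1} holds. The laws of $(X,\hat\varphi_n(X))$ are tight. In any limit $(X,\Xi)$, the variable $\Xi$ has quantile function $q_s^\tau(\varphi_\rho)$ in group $s$. Testing against $f(x)y$, with $f$ bounded and continuous, gives
\[
E[\Xi|X]=\varphi_\rho(X),\qquad\text{and hence}\qquad E[\Var(\Xi|X)]=\Sigma_\tau(\varphi_\rho).
\]
In the limit, each applicant receives the score of \cite{CFL} plus a centered random term.
\end{remark}

\begin{remark}[Estimated operator]\label{rem:est}
The theorem remains true if $K^*K$ and $K^*r$ are replaced in the expanded criterion by estimators whose errors are $o_P(\alpha_n)$ in norm. The second error is a term $\zeta_n$ with $\eta_n\le\|\zeta_n\|/\alpha_n$. The first adds $o_P(1)(1+\Lambda_n^2)$ to the right side of \eqref{eq:basic}, because the comparison functions of Lemma \ref{lem:pur} have bounded norms.
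\end{remark}

The failure to converge is not caused by the Tikhonov penalty. The next theorem applies equally to sieves, smoothness penalties and neural networks.

\begin{theorem}[Lower bound for every method]\label{th:lower}
Assume [A1]--[A3]. Let $\psi_n\in\cE$ satisfy $\cU(\psi_n)\to0$, and suppose that $\|K\psi_n-r\|$ tends to its infimum over the fair scores. Then, for every $f\in\cE$,
\[
\liminf_n\|\psi_n-f\|^2\ge\|\varphi_\infty-f\|^2+\Sigma_\infty(\varphi_\infty).
\]
\end{theorem}

\begin{proof}
We may suppose that the lower limit is finite. Take a subsequence that attains it and along which $(\psi_n,Q_{\psi_n})\rightharpoonup(g,q')\in\cM$. By Theorem \ref{th:price}, \eqref{eq:split} and weak lower semicontinuity, $Fg=0$, $V(q')=0$ and $\|Kg-r\|\le\|K\varphi_\infty-r\|$. Hence $g=\varphi_\infty$ and $\liminf\|\psi_n\|^2\ge\|q'\|^2\ge\Omega_\infty(\varphi_\infty)$. Expanding $\|\psi_n-f\|^2$ gives the result.
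\end{proof}

\section{Estimation with an exogenous sensitive attribute}\label{sec:noise}

Theorem \ref{th:limit} does not say where the oscillations come from. They could follow a fixed pattern, which every analyst would reproduce. We now show, in the periodic model of Section \ref{sec:per}, that they come from the sample. We observe
\[
\hat r=K\varphi_\dagger+n^{-1/2}\xi,
\]
where $\xi$ is Gaussian white noise on $L^2(W)$. Then $\zeta_n=n^{-1/2}K^*\xi$ belongs to $\cE$ almost surely. In group $s$ it is a stationary Gaussian field with spectrum $|\kappa_{s,j}|^2/(n\pi_s)$. Conditions [A1]--[A3] hold. Put $k_n=n^{1/(2a+d)}$, and assume the following.
\begin{itemize}
\item{\bf[E1]} In each group, $\varphi_\dagger$ belongs to the Sobolev space $H^2(\mathbb T^d)$.
\item{\bf[E2]} The weights satisfy \eqref{eq:regime}, $\alpha_nk_n^{2a}\to\infty$ and $\alpha_nk_n^{2a-2}\to0$.
\end{itemize}
The condition $\alpha_nk_n^{2a}\to\infty$ says that the variance of the unconstrained estimator vanishes. The last condition is automatic if $a\le1$. In general, [E2] allows the usual tuning $\alpha_n\asymp n^{-2a/(2\beta+2a+d)}$ for smoothness $\beta>0$ whenever $\beta(a-1)<a+d/2$.

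Let $\mu_s$ be the law of $\varphi_\rho$ in group $s$, and let $\nu_s$ be the law with quantile function $q_s^\tau(\varphi_\rho)$. Define
\[
\gamma_s(c)=\int(y-c)_+\,d(\nu_s-\mu_s)(y)\ge0 .
\]

\begin{theorem}[Fairness through sampling noise]\label{th:noise}
Under [E1] and [E2], the criterion $\cC_n$ almost surely has a unique minimizer $\hat\varphi_n$, and
\begin{equation}\label{eq:biasvar}
\|E\hat\varphi_n-\varphi_\rho\|\to0,\qquad E\|\hat\varphi_n-E\hat\varphi_n\|^2\to\Sigma_\tau(\varphi_\rho).
\end{equation}
Let $\hat\varphi_n'$ be computed from an independent copy of the data, and let $X$ be a new applicant. Whenever $\gamma_s(c)>0$,
\begin{equation}\label{eq:flip}
\liminf_nP\big(1\{\hat\varphi_n(X)>c\}\ne1\{\hat\varphi'_n(X)>c\}\,\big|\,S=s\big)\ge\frac{2\gamma_s(c)^2}{\int(y-c)^2\,d\nu_s(y)} .
\end{equation}
\end{theorem}

We have $\Sigma_\tau(\varphi_\rho)=2\sum_s\pi_s\int\gamma_s(c)\,dc$. So, whenever the estimator is inconsistent, \eqref{eq:flip} applies to an interval of thresholds in at least one group.

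The main difficulty is the first limit in \eqref{eq:biasvar}. We must exclude a deterministic oscillation at every frequency, although the estimator is nonlinear and has no strong limit. Translation invariance handles the frequencies up to slightly beyond $k_n$. Above $k_n$, we show that the roughness of the noise prevents the estimator from oscillating.

\begin{proof}
We first work with the minimizer $\hat g_n$ of \eqref{eq:relax}. Summing over the spectrum gives $E\eta_n^2\le Cn^{-1}\alpha_n^{-1-d/(2a)}\to0$. Write the function in \eqref{eq:foc} as
\[
v=\zeta_n+\Theta,\qquad\Theta=K^*K(\varphi_\dagger-\hat g_n).
\]
Let $e$ be a coordinate vector, and put $\Delta_tf(z,s)=f(z+te,s)-f(z,s)$. Fix an integer $N>2a$, and let $H=a-d/2>0$.

\medskip\noindent$\bullet$ \emph{Step 1: differences of $v$.} Let $0<t\le1/8$, $|t_1|,\dots,|t_N|\le t$ and $D=\Delta_{t_1}\cdots\Delta_{t_N}$. The variable $D\zeta_n(z,s)$ is centered Gaussian, and
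\begin{equation}\label{eq:diff}
C^{-1}\prod_{l=1}^N\Big(\frac{t_l}t\Big)^2\le\frac{\Var D\zeta_n(z,s)}{n^{-1}t^{2H}}\le C,\qquad\|D\Theta\|\le Ct^{2a}\|\varphi_\dagger-\hat g_n\| .
\end{equation}
Indeed, the multiplier of $D$ has modulus at most $C\min(1,|j|t)^N$. The upper bounds follow from
\[
\sum_{j\ne0}\min(1,|j|t)^{2N}|j|^{-2a}\le Ct^{2a-d},\qquad\sup_{j\ne0}\min(1,|j|t)^N|j|^{-2a}\le t^{2a}.
\]
For the lower bound, keep the frequencies whose coordinates all lie in $[1/(4t),1/(2t)]$. There are at least $(8t)^{-d}$ of them. At each one, $|\kappa_{s,j}|\ge t^a/C$ and the multiplier of $D$ has modulus at least $\prod_l|t_l/t|$.

\medskip\noindent$\bullet$ \emph{Step 2: existence and uniqueness.} Fix $n$ and a group, and let $t\to0$ along powers of $2$. By \eqref{eq:diff},
\[
E\Leb\{|\Delta_t^N\zeta_n|\le t^a\}\le C\sqrt n\,t^{d/2},\qquad\Leb\{|\Delta_t^N\Theta|>t^a\}\le Ct^{2a}\|\varphi_\dagger-\hat g_n\|^2 .
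\]
The first bound is summable, so $\Leb\{\Delta_t^Nv=0\}\to0$ almost surely. If $v$ is constant on a set $A$, then $\Delta_t^Nv$ vanishes on $\bigcap_{i=0}^N(A-ite)$, whose measure tends to $\Leb(A)$. Hence $\Leb(A)=0$.

By Theorem \ref{th:convex}, $\hat\varphi_n=\hat g_n$ is the unique minimizer of $\cC_n$, and it is a nondecreasing function of $v$ in each group. By \eqref{eq:bound}, the variables $\|\hat\varphi_n\|^2$ are uniformly integrable. With $q=q^\tau(\varphi_\rho)$, Theorem \ref{th:limit} therefore gives
\begin{equation}\label{eq:ms}
E\|Q_{\hat\varphi_n}-q\|^2\to0 .
\end{equation}

\medskip\noindent$\bullet$ \emph{Step 3: low frequencies of the bias.} Put $m_n=E\hat\varphi_n$ and $b_n=m_n-\varphi_\dagger$. Let $\tilde g_n$ minimize \eqref{eq:relax} with the same noise, but with $\varphi_\dagger$ translated by $te$. The function $\Psi$ and the law of the noise are translation invariant, and $K^*K$ commutes with translations. Hence $E[\tilde g_n-\hat\varphi_n]=\Delta_tm_n$. Monotonicity of $\partial\Psi$ and \eqref{eq:foc} give
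\[
\|K(\tilde g_n-\hat\varphi_n)\|^2\le\langle K\Delta_t\varphi_\dagger,K(\tilde g_n-\hat\varphi_n)\rangle .
\]
Taking expectations and using Jensen's inequality, we get $\langle K\Delta_tb_n,K\Delta_tm_n\rangle\le0$. Since $Ev=-K^*Kb_n$, this reads
\begin{equation}\label{eq:transl}
\|K\Delta_tb_n\|^2\le\langle Ev,\Delta_{-t}\Delta_t\varphi_\dagger\rangle .
\end{equation}
If $h$ has norm one and mean zero in each group, then $Fh=0$. By \eqref{eq:foc} and Lemma \ref{lem:Omega},
\[
2\langle v,h\rangle\le\alpha_n\Omega_{\tau_n}(\hat\varphi_n+h)\le\alpha_n(\|\hat\varphi_n\|+1)^2/\underline\pi .
\]
The function $\Delta_{-t}\Delta_t\varphi_\dagger$ has mean zero in each group, and its norm is at most $Ct^2$ by [E1]. The right side of \eqref{eq:transl} is thus at most $C\alpha_nt^2$. Divide by $t^2$, let $t\to0$, and sum over the directions $e$. Fatou's lemma gives $\sum_{s,j}|j|^2|\kappa_{s,j}|^2|b_{n,s,j}|^2\le C\alpha_n$, where $b_{n,s,j}$ are the Fourier coefficients of $b_n$. Hence, for every $J\ge1$,
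\begin{equation}\label{eq:low}
\sum_s\sum_{0<|j|_\infty\le J}|b_{n,s,j}|^2\le C\alpha_n(1+J^{2a-2}).
\end{equation}

\medskip\noindent$\bullet$ \emph{Step 4: level crossings at fine scales.} Let $t=t_n>0$ satisfy $k_nt_n\to0$. Fix a group $s$, let $z$ be uniform on $\mathbb T^d$ and independent of the data, and put
\[
w_i=\sqrt n\,t^{-H}\,v(z+ite,s),\qquad\nabla_hw_i=w_{i+h}-w_i\qquad(i,h\in\mathbb Z).
\]
Say that a level $c$ is crossed at $i$ if $(w_i-c)(w_{i+1}-c)\le0$. Let $\mathcal N_\ell$ be the largest number of crossings in $\{1,\dots,\ell\}$ of a single level. We claim that, for every $\epsilon\in(0,1)$, there is an integer $\ell$ such that
\begin{equation}\label{eq:cross}
\limsup_nE\mathcal N_\ell/\ell\le3\epsilon .
\end{equation}

By \eqref{eq:diff}, the contribution of $\Theta$ to any fixed difference of order $N$ of $w$ has second moment $O(nt^{2a+d})=O((k_nt)^{2a+d})$, which tends to zero. The Gaussian bounds in \eqref{eq:diff}, at scales $t$ and $\ell t$, then give
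\begin{align}
\limsup_nE|\nabla_1^Nw_i|^2&\le C,\label{eq:up}\\
\limsup_nP(|\nabla_{h_1}\cdots\nabla_{h_N}w_i|\le x)&\le Cx\,\theta^{-N}\ell^{-H}\quad\text{if }\theta\ell\le|h_1|,\dots,|h_N|\le\ell,\label{eq:anti}
\end{align}
with $C$ independent of $\ell$ and of $x,\theta>0$. We show that many crossings force $w$ to be nearly constant on a large set, which \eqref{eq:anti} makes unlikely.

Fix an integer $B\ge4N/\epsilon$, let $\ell$ be a multiple of $B$, and cut $\{1,\dots,\ell\}$ into blocks of length $B$. The crossings in a block involve $B+1$ consecutive values of $w$. If the block contains at least $2N$ crossings of $c$, these values satisfy
\begin{equation}\label{eq:rolle}
\max_i|w_i-c|\le C_B\max_i|\nabla_1^Nw_i| .
\end{equation}
To see this, consider the vectors in $\mathbb R^{B+1}$ with maximum norm one and at least $2N$ crossings of zero. They form a compact set, on which $\nabla_1^N$ does not vanish. Otherwise a nonzero polynomial of degree less than $N$ would have a root in each of $N$ disjoint intervals. Homogeneity gives \eqref{eq:rolle}.

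Call a block \emph{rough} if the right side of \eqref{eq:rolle} exceeds $M$. This property does not depend on $c$. By \eqref{eq:up} and Markov's inequality, we can choose $M$, independently of $\ell$, so that rough blocks contain fewer than $\epsilon\ell/4$ indices, except on an event of probability at most $\epsilon+o(1)$.

Suppose that we are outside this event and that some level $c$ has at least $\epsilon\ell$ crossings. Blocks with fewer than $2N$ crossings account for at most $\epsilon\ell/2$ of them, so the other blocks contain at least $\epsilon\ell/2$ indices. By \eqref{eq:rolle}, the set
\[
A=\{1\le i\le\ell:\ |w_i-c|\le M\}
\]
has at least $\epsilon\ell/4$ elements.

We now count cubes in $A$, as in Szemer\'edi's cube lemma \cite{Sz}. For $h\in\mathbb Z^p$, let $A_h$ be the set of $i$ such that $i+\omega\cdot h\in A$ for all $\omega\in\{0,1\}^p$, and let $c_p=\sum_{h}|A_h|$. At most $(2\ell)^p$ of these sets are nonempty. Thus $c_0=|A|$ and, by Cauchy--Schwarz,
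\[
c_{p+1}=\sum_{h\in\mathbb Z^p}|A_h|^2\ge c_p^2/(2\ell)^p .
\]
Hence $c_N\ge\delta\ell^{N+1}$, where $\delta>0$ depends only on $\epsilon$ and $N$. Take $\theta=\delta/(3N2^N)$ and $\ell\ge1/\theta$. The pairs $(i,h)$ with some $|h_l|<\theta\ell$ contribute at most $N\ell(3\theta\ell)(2\ell)^{N-1}=\delta\ell^{N+1}/2$ to $c_N$. So at least $\delta\ell^{N+1}/2$ pairs satisfy
\[
1\le i\le\ell,\qquad\theta\ell\le|h_1|,\dots,|h_N|\le\ell,\qquad|\nabla_{h_1}\cdots\nabla_{h_N}w_i|\le2^NM .
\]
These conditions no longer involve $c$. By \eqref{eq:anti} and Markov's inequality, the probability that so many pairs satisfy them is at most $CM\delta^{-1}\theta^{-N}\ell^{-H}+o(1)$. For large $\ell$ this is at most $\epsilon+o(1)$. Therefore $\limsup_nP(\mathcal N_\ell\ge\epsilon\ell)\le2\epsilon$, which proves \eqref{eq:cross}.

\medskip\noindent$\bullet$ \emph{Step 5: high frequencies.} Keep $t$, $s$ and $z$ as in Step 4, and fix $y\in\mathbb R$. The estimator is a nondecreasing function of $v$. Hence all the changes of the sequence $1\{\hat\varphi_n(z+ite,s)>y\}$ are crossings of one random level by $w$. Since $z$ is uniform,
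\[
P\big(1\{\hat\varphi_n(z,s)>y\}\ne1\{\hat\varphi_n(z+te,s)>y\}\big)\le E\mathcal N_\ell/\ell .
\]
By \eqref{eq:cross}, the left side tends to zero. Let $[\cdot]_T$ denote truncation to $[-T,T]$. Integrating over $|y|\le T$ shows that $\Delta_t[\hat\varphi_n]_T\to0$ in mean, and so in mean square. By \eqref{eq:ms}, $E\|\hat\varphi_n-[\hat\varphi_n]_T\|^2\to\|q-[q]_T\|^2$, which is small for large $T$. We conclude that
\begin{equation}\label{eq:fine}
\|\Delta_{t_n}m_n\|^2\le E\|\Delta_{t_n}\hat\varphi_n\|^2\to0\qquad\text{whenever }k_nt_n\to0 .
\end{equation}

By [E2], we can choose $J_n$ with $J_n/k_n\to\infty$ and $\alpha_nJ_n^{2a-2}\to0$. If $|j\cdot e|>J_n$, the average of $2-2\cos(2\pi t\,j\cdot e)$ over $0<t<1/J_n$ is at least one. Parseval's identity and \eqref{eq:fine} give
\[
\sum_s\pi_s\sum_{|j|_\infty>J_n}|m_{n,s,j}|^2\le\sum_e\ \sup_{0<t<1/J_n}\|\Delta_tm_n\|^2\to0 .
\]
Together with \eqref{eq:low}, this shows that $m_n-\varphi_\dagger\to0$ in $\cE$, up to a constant in each group. The group means of $m_n$ converge to those of $\varphi_\rho$ by \eqref{eq:ms}, and $\varphi_\rho-\varphi_\dagger$ is a function of $S$. Thus $m_n\to\varphi_\rho$. Consequently
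\[
E\|\hat\varphi_n-m_n\|^2=E\|\hat\varphi_n\|^2-\|m_n\|^2\to\|q\|^2-\|\varphi_\rho\|^2,
\]
which proves \eqref{eq:biasvar}.

\medskip\noindent$\bullet$ \emph{Step 6: decisions.} For fixed $x$, put $p(x)=P(\hat\varphi_n(x)>c)$ and $u_\pm(x)=E(\hat\varphi_n(x)-c)_\pm$. By Cauchy--Schwarz,
\[
\min(u_+,u_-)^2\le(1-p)u_+^2+p\,u_-^2\le p(1-p)\,E(\hat\varphi_n(x)-c)^2 .
\]
Take square roots, integrate over group $s$, and apply Cauchy--Schwarz again:
\[
\big(E[\min(u_+,u_-)|S=s]\big)^2\le E[p(1-p)|S=s]\;E[(\hat\varphi_n(X)-c)^2|S=s].
\]
Now $\min(u_+,u_-)=u_+-(m_n-c)_+$. By \eqref{eq:ms} and \eqref{eq:biasvar}, the left side tends to $\gamma_s(c)^2$ and the last factor tends to $\int(y-c)^2d\nu_s$. The probability in \eqref{eq:flip} equals $2E[p(1-p)|S=s]$, which completes the proof.
\end{proof}

\section{An illustration}

We compare two ways of imposing full fairness when $S$ is exogenous. The first is the estimator of Definition \ref{def:est} with $\rho=\infty$. The second takes a consistent unconstrained estimator $\tilde\varphi_n$ and projects it to fairness as in \cite{LLR}. For parity of means, the two approaches have the same limit $\varphi_\dagger-F\varphi_\dagger$. For distributional parity, the projection lies at squared distance $\cU(\tilde\varphi_n)$ from $\tilde\varphi_n$, so its squared error tends to $\cU(\varphi_\dagger)$. The error of the constrained estimator is given by \eqref{eq:lim2}.

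Suppose that the group laws of $\varphi_\dagger$ belong to one location-scale family, with standard deviations $\sigma_s$. The maximum defining $I_g$ is then attained by the most dispersed group, and we obtain the following limits.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Projection & Constrained estimator\\
\midrule
Standard deviation of the score & $E[\sigma_S]$ & $\max_s\sigma_s$\\
Squared error, minus $\Var(E[Y|S])$ & $\Var(\sigma_S)$ & $\max_s\sigma_s^2-E[\sigma_S^2]$\\
\bottomrule
\end{tabular}
\end{center}
The limiting dispersion of the constrained estimator does not depend on the group sizes. Take $\pi=(0.99,0.01)$, $\sigma=(1,2)$ and equal means. The squared error of the projection tends to $0.0099$, and that of the constrained estimator tends to $2.97$. In the large group, three quarters of the variance of the constrained score is a lottery, and its correlation with the structural score tends to $1/2$.

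For two groups of equal size and arbitrary centered laws $\mu_1,\mu_2$, the second row also has a closed form. The entry for the projection is $W_2^2(\mu_1,\mu_2)/4$. Theorem 1.3 of \cite{BB} states that the least variance of a common convex-order majorant exceeds the average of the two variances by the Zolotarev distance of order two. Therefore
\[
\Sigma_\infty(\varphi_\infty)=\sup\Big\{\int f\,d(\mu_1-\mu_2):\ f'\text{ is $1$-Lipschitz}\Big\}.
\]

\section{Conclusions}

We have determined what the approach of \cite{CFL} gives when fairness is imposed on the whole distribution of the score. The structural loss does not detect rapid oscillations, so the program equalizes distributions by spreading the scores. Its reported price is only that of parity of means. The remaining cost is the variance $\Sigma_\infty$, which falls on individual applicants and which no asymptotically fair method with optimal structural fit can avoid. When this variance is positive, a consistent fair score must accept a worse structural fit, for instance by estimating first and projecting afterwards.

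The results of Section 4 require no smoothness and no restriction on the degree of ill-posedness. We have identified the lottery with sampling noise only in the periodic white noise model, under [E1] and [E2]. Extending this to other designs, and finding which martingale coupling of $\mu_s$ and $\nu_s$ the exact minimizer selects, remain open.

\end{document}
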